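\documentclass[12pt]{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{myth}{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Uniqueness and limits of proportional resource allocation in dynamic $n$-player Blotto games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anbarci, Cingiz, and Ismail ask whether spending in proportion to the prizes is the only subgame perfect equilibrium of a dynamic $n$-player Blotto game. We show that it is, for every $n$ and every Tullock exponent $\alpha\le 1$, at all histories where at least two players have resources left. Correlated equilibria yield no other outcome either. Under continuity, monotonicity, and boundary assumptions, we then find exactly which contest success functions make proportional spending a subgame perfect equilibrium of every contest, and which of these make it the only correlated equilibrium outcome. Both conclusions survive budget shocks that preserve expected winning probabilities. For $\alpha>1$, positive budgets, and at least three battles, no pure subgame perfect equilibrium exists, and a closed-form inequality decides whether proportional spending is a Nash equilibrium.
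\end{abstract}

\section{Introduction}

Candidates in a series of primaries, firms entering one market after another, and armies on campaign must all divide a fixed stock of resources among several fights. Since Borel (1921), such problems have been studied as Blotto games. When the fights come in sequence, a contestant can react to what her rivals have spent, and the threat of a reaction might sustain behavior that would not arise in a one-shot game.

In this paper, we study the dynamic $n$-player Blotto game of Anbarci, Cingiz, and Ismail (2022, 2023), henceforth ACI. Budgets differ across players and prizes differ across battles. In each battle the players spend simultaneously, a contest success function (CSF) selects the winner, and all spending becomes public. Everyone maximizes the expected sum of the prizes she wins.

The natural benchmark is to spend in proportion to the prizes. Brams and Davis (1974) measure campaign spending against this rule, and Arad and Rubinstein (2012) treat its equal-prize version as the starting point of subjects' reasoning. The main theorem of ACI (2022, Theorem 2) states that the rule is a subgame perfect equilibrium for every Tullock exponent $\alpha>0$, even under additive budget shocks. They leave its uniqueness for $n$ players as an open question.

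We answer this question and determine the scope of their theorem. For $\alpha\le1$ and any $n$, every subgame perfect equilibrium, pure or not, is proportional at every history where at least two players have resources left. The same holds along the path of every Nash or correlated equilibrium (Theorem~\ref{thm:unique}).

Our most general result, Theorem~\ref{thm:general}, requires neither the ratio form nor symmetry nor differentiability. It concerns all CSFs that meet the continuity, monotonicity, and boundary conditions of section~\ref{sec:model}. The proportional rule is a subgame perfect equilibrium of every contest if and only if the CSF is homogeneous of degree zero and concave in own spending. It is then the only correlated equilibrium outcome of every contest with at least two positive budgets if and only if the CSF is also strictly concave in own spending and convex in the rivals' spending. Both conclusions extend to budget shocks that are fair, in the sense that they preserve expected winning probabilities. Under a limit condition, fairness is necessary as well (Theorem~\ref{thm:shocks}).

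Two parts of the statement in ACI (2022) need correction. First, an additive shock can destroy the equilibrium if the players anticipate it. Second, when $\alpha>1$, budgets are positive, and there are at least three battles, there is no pure subgame perfect equilibrium at all. The proportional rule may still be a Nash equilibrium, and we give the exact condition (Theorem~\ref{thm:threshold}). When that condition holds strictly, proportional spending is the unique subgame perfect outcome in behavior strategies for two players, whereas three or more players have a continuum of pure Nash outcomes (Theorem~\ref{thm:large}).

\section{Relevant Literature}

The static theory begins with Friedman (1958), who obtains the proportional equilibrium for two players and $\alpha=1$. Robson (2005) treats more general two-player contests, and Duffy and Matros (2015) allow $n$ players. Xu and Zhou (2018) study how the existence of a pure equilibrium in the static two-player game depends on the exponent. Since Theorem~\ref{thm:threshold}(a) reduces to a static best-response problem, we claim no priority for its two-player case.

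In the dynamic setting, Klumpp, Konrad, and Solomon (2019) show that two players who seek a majority of identical battles split their budgets evenly in every subgame perfect equilibrium. Li and Zheng (2021) carry the even split to a more general model.

Two uniqueness results are closest to ours. The journal version of ACI (2023) proves uniqueness for two players with a Tullock CSF. Nowik and Nowik (2016, Theorem 4.1) study a sequential game with any number of players, $\alpha=1$, and fees paid by winners. With zero fees their game is ours, except that nobody wins a battle on which nothing is spent. They obtain a unique Nash equilibrium whose strategies guarantee the equilibrium payoffs, so the case $\alpha=1$ of Theorem~\ref{thm:unique}, without correlation, is essentially theirs. Their argument merges a player's rivals into a single opponent by adding up their budgets, which is specific to $\alpha=1$.

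Convexity in the rivals' actions is a familiar sufficient condition in static games. It appears in Goodman's (1980) note on Rosen (1965) and in the socially concave games of Even-Dar, Mansour, and Nadav (2009). Hart and Mas-Colell (2015) connect it to uniqueness of correlated equilibrium. Sandomirskiy and Wincelberg (2026) characterize the finite games with a unique coarse correlated equilibrium. We borrow from this literature the idea of adding up the players' gains from deviating. Our payoffs are not concave in history-dependent strategies, so we apply the idea one battle at a time. We also show that in dynamic contests the convexity condition is necessary for the correlated equilibrium outcome always to be unique.

\section{Model}
\label{sec:model}

There are $n\ge2$ players and $m\ge1$ battles, fought in the order $t=1,\dots,m$. Battle $t$ has prize $x^t>0$. Write
\[
X^t=x^t+\dots+x^m,\qquad X=X^1,\qquad X^{m+1}=0,\qquad \theta^t=x^t/X^t .
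\]
We place no restriction on the relative sizes of the prizes. The initial budgets are $B^1=W\in\R^n_+$. In battle $t$ the players simultaneously choose $w_i^t\in[0,B_i^t]$, and $B^{t+1}=B^t-w^t$. Player $i$ is \emph{active} in battle $t$ if $B_i^t>0$. A history lists all past spending and winners, and it is public.

Player $i$ wins battle $t$ with probability $p_i(w^t)$, where $\sum_ip_i=1$. We write $p_i(u,z)$ when she spends $u$ and her rivals spend $z\in\R^{n-1}_+$. Her payoff is
\[
v_i=\E\sum_t x^tp_i(w^t),
\]
so the payoffs always add up to $X$.

\medskip
\noindent\textbf{Regular CSF:} Throughout, $p$ is continuous on $\R^n_+\setminus\{0\}$ and $p_i(0)=1/n$. For every $z\ne0$, the function $p_i(\cdot,z)$ is strictly increasing and $p_i(0,z)=0$. It follows that $p_i(u,0)=1$ for $u>0$.

\medskip
We will refer to four further properties, each required for all $i$.
\begin{itemize}
\item[(H)] $p(cw)=p(w)$ for all $w$ and all $c>0$.
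\item[(C)] $p_i(\cdot,z)$ is concave for every $z\neq0$.
\item[(SC)] $p_i(\cdot,z)$ is strictly concave for every $z\neq0$.
\item[(RC)] $p_i(u,\cdot)$ is convex on $\R_+^{n-1}$ for every $u>0$.
\end{itemize}
Note that $p_i(\cdot,0)$ is always concave on $[0,\infty)$.

\medskip
\noindent\textbf{Equilibrium:} A pure strategy assigns a feasible spending to each nonterminal history, and a behavior strategy assigns a distribution. A profile is a \emph{subgame perfect equilibrium} if it induces a Nash equilibrium after every history. For a \emph{correlated equilibrium} (Aumann, 1974), each player receives a private signal before battle~1. The signals may have any joint distribution that is independent of the chance moves of the contest. Each player's spending is a function of her signal and the history, and no player can gain by changing this function. Nash equilibria in pure or behavior strategies are the special case of independent signals. Strategies are taken to be measurable; this is not needed for pure strategies in the present model, which generate finitely many paths.

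\medskip
\noindent\textbf{Proportional strategy profile:} The profile $\sigma^*$ prescribes $w^t=\theta^tB^t$ at every history. An equilibrium has \emph{proportional play} if, almost surely, $w^t=\theta^tB^t$ in every battle with at least two active players. If at least two initial budgets are positive, this means that $w_i^t=W_ix^t/X$ for all $i$ and $t$.

\section{Dynamic Blotto games with Tullock contest success functions}
\label{sec:tullock}

In this section the CSF is the Tullock function with exponent $\alpha>0$,
\begin{equation}
p_i(w)=\frac{w_i^\alpha}{\sum_jw_j^\alpha}\qquad (w\ne0).
\end{equation}
This is the family axiomatized by Skaperdas (1996) and used by ACI. We begin with their uniqueness question.

\begin{myth}[Uniqueness: Tullock contests]
\label{thm:unique}
Let $0<\alpha\le1$. For any number of players, any budgets, and any prizes, the following hold.
\begin{itemize}
\item[(a)] The profile $\sigma^*$ is a subgame perfect equilibrium. The strategy $\sigma_i^*$ secures at least $Xp_i(W)$ against any behavior of the other players.
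\item[(b)] Every correlated equilibrium has proportional play.
\item[(c)] Every subgame perfect equilibrium in pure or behavior strategies agrees with $\sigma^*$ at every history with at least two active players.
\end{itemize}
\end{myth}

\begin{proof}
Property (H) is clear. For $c>0$, the map $s\mapsto s/(s+c)$ is increasing and strictly concave, and $u\mapsto u^\alpha$ is strictly increasing and concave. This gives (SC). For $u>0$, the map $c\mapsto u^\alpha/(u^\alpha+c)$ is decreasing and convex, and $z\mapsto\sum_jz_j^\alpha$ is concave. This gives (RC). The rest of the proof uses only regularity and these properties.

For $0\le w\le B^t$, define
\[
D_i^t(w)=x^tp_i(w)+X^{t+1}p_i(B^t-w)-X^tp_i(B^t).
\]
Then $\sum_iD_i^t(w)=0$. Under any strategy profile we have
\begin{equation}
\label{eq:fair}
\E\,p_i(B^{t+1})=\E\,p_i(B^t-w^t)\qquad(t<m),
\end{equation}
which in the present model is trivial. A telescoping sum therefore gives
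\begin{equation}
\label{eq:identity}
v_i=Xp_i(W)+\sum_{t=1}^m\E\,D_i^t(w^t).
\end{equation}

Write $\theta=\theta^t$ and $B=B^t$. We claim that for all feasible $w$,
\begin{align}
D_i^t(w_i,\theta B_{-i})&\le0,\quad\text{with equality if }w_i=\theta B_i,\label{eq:upper}\\
D_i^t(\theta B_i,w_{-i})&\ge0.\label{eq:lower}
\end{align}
For $t<m$, property (H) gives
\[
\frac{D_i^t(w)}{X^t}=\theta\,p_i\Big(\frac w\theta\Big)+(1-\theta)\,p_i\Big(\frac{B-w}{1-\theta}\Big)-p_i(B).
\]
Hence \eqref{eq:upper} follows from (C), and \eqref{eq:lower} follows from (RC) when $B_i>0$. For $t=m$ we have $D_i^m(w)=x^m(p_i(w)-p_i(B))$. Here \eqref{eq:upper} follows from monotonicity in own spending. Inequality \eqref{eq:lower} holds when $B_i>0$ because a bounded convex function on $\R_+^{n-1}$ is nonincreasing in each coordinate. Finally, if $B_i=0$, then \eqref{eq:lower} holds for every $t$, since either $p_i(B)=0$ or $B=w=0$.

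(a) By \eqref{eq:identity} and \eqref{eq:upper}, player $i$ obtains at most $Xp_i(W)$ against $\sigma^*_{-i}$, and $\sigma_i^*$ attains this bound. Every subgame is again a dynamic contest, so $\sigma^*$ is subgame perfect. This step used only (H) and (C). The guarantee follows from \eqref{eq:identity} and \eqref{eq:lower}.

(b) Fix a correlated equilibrium and a battle $t$, and let $w^s$ and $B^s$ denote the random equilibrium spending and budgets. Consider the following deviation of player $i$. She follows her equilibrium strategy before battle $t$, spends
\[
a_i=\tfrac12\big(w_i^t+\theta^tB_i^t\big)
\]
in battle $t$, and follows $\sigma_i^*$ afterwards. Her rivals cannot react before battle $t+1$, and from then on \eqref{eq:lower} applies whatever they do. By \eqref{eq:identity} and the equilibrium condition,
\[
v_i\ge Xp_i(W)+\sum_{s<t}\E\,D_i^s(w^s)+\E\,D_i^t(a_i,w_{-i}^t).
\]
Adding over $i$ yields
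\begin{equation}
\label{eq:sum}
\E\sum_iD_i^t(a_i,w_{-i}^t)\le0.
\end{equation}
On the other hand, $D_i^t$ is concave in $w_i$. Together with \eqref{eq:lower}, this gives
\begin{equation}
\label{eq:half}
D_i^t(a_i,w^t_{-i})\ge\tfrac12D_i^t(w^t)+\tfrac12D_i^t(\theta^tB_i^t,w^t_{-i})\ge\tfrac12D_i^t(w^t).
\end{equation}
The right-hand sides add up to zero. By \eqref{eq:sum}, both inequalities in \eqref{eq:half} are almost surely equalities for every $i$.

Suppose that at least two players are active and $w_i^t\ne\theta^tB_i^t$. Then $B_i^t>0$ and $B^t_{-i}\neq0$. If $t<m$, at least one of $w_{-i}^t$ and $B_{-i}^t-w_{-i}^t$ is nonzero, so (SC) makes the first inequality in \eqref{eq:half} strict. The same is true if $t=m$ and $w_{-i}^m\ne0$. If $t=m$ and $w_{-i}^m=0$, then $D_i^m(B_i^m,0)=x^m(1-p_i(B^m))>0$, so the second inequality is strict. The supposed event therefore has probability zero.

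(c) Apply (b) to the first battle of each subgame.
\end{proof}

The restriction in (c) cannot be removed: a lone active player wins all remaining prizes with any plan that spends something on each. Part (a) also shows that no coalition can raise its total payoff by deviating from $\sigma^*$, since every outsider keeps her guarantee.

We now turn to $\alpha>1$. Let $m\ge2$, let all budgets be positive, and put
\[
\pi=\min_ip_i(W),\qquad\lambda=\min_t\frac{x^t}{X}.
\]
Only the weakest player and the smallest prize matter.

\begin{myth}[Existence: exponents above one]
\label{thm:threshold}
Let $\alpha>1$, $m\ge2$, and $W_i>0$ for all $i$.
\begin{itemize}
\item[(a)] The profile $\sigma^*$ is a Nash equilibrium if and only if
\begin{equation}
\label{eq:star}
(1-\pi)\big(1-(1-\lambda)^\alpha\big)\le\lambda.
\end{equation}
If the inequality is strict, proportional spending is each player's only optimal spending sequence against $\sigma^*_{-i}$.
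\item[(b)] If $m\ge3$, there is no subgame perfect equilibrium in pure strategies.
\end{itemize}
\end{myth}

\begin{proof}
(a) Condition \eqref{eq:star} reads $\pi\ge T(\lambda)$, where
\[
T(\ell)=1-\frac{\ell}{1-(1-\ell)^\alpha}\qquad(0<\ell<1).
\]
The denominator exceeds $\ell$, is strictly concave, and vanishes at zero. Hence $T$ is positive and strictly decreasing.

Fix $i$, and put $q=p_i(W)$ and $\lambda^t=x^t/X$. Under $\sigma^*_{-i}$ the rivals spend $\lambda^tW_{-i}$ regardless of what $i$ does. Write her spending as $w_i^t=u^t\lambda^tW_i$, where $u^t\ge0$ and $\sum_t\lambda^tu^t\le1$. Her payoff is the expectation of
\[
X\sum_t\lambda^t\varphi(u^t),\qquad\text{where}\quad\varphi(u)=\frac{qu^\alpha}{qu^\alpha+1-q}.
\]
It suffices to compare deterministic sequences. Since $\varphi$ is strictly increasing, we may assume $\sum_t\lambda^tu^t=1$. Proportional spending is $u^t\equiv1$ and yields $Xq$.

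We first consider sequences with two levels. For $\ell,u\in[0,1)$, let
\[
\hat u=\frac{1-\ell u}{1-\ell},\qquad g(\ell,u)=\ell\varphi(u)+(1-\ell)\varphi(\hat u)-q.
\]
Take $\ell=\lambda$, and write $A=1-u^\alpha>0$ and $\hat A=\hat u^\alpha-1>0$. Direct computation gives
\[
g(\lambda,u)=\frac{q(1-q)A\hat A}{(1-qA)(1+q\hat A)}\,\big(S(u)-q\big),
\qquad S(u)=\frac{1-\lambda}{A}-\frac{\lambda}{\hat A},
\]
and $S(0)=T(\lambda)$. If $q<T(\lambda)$, then $g(\lambda,0)>0$. In that case player $i$ gains by abandoning a smallest battle and scaling up her other spending. So \eqref{eq:star} is necessary.

Now let $q\ge T(\lambda)$. Using $\hat u-1=\lambda(1-u)/(1-\lambda)$, we find for $0<u<1$ that
\[
S'(u)=\frac{\alpha(1-\lambda)}{(1-u)^2}\big(J(u)^2-J(\hat u)^2\big),
\]
where
\[
J(y)=\frac{(y-1)\,y^{(\alpha-1)/2}}{y^\alpha-1}=\frac{\sinh(\frac12|\ln y|)}{\sinh(\frac\alpha2|\ln y|)}.
\]
Since $\alpha>1$ and $s\coth s$ is strictly increasing for $s>0$, the function $J$ is strictly decreasing in $|\ln y|$. Since $\lambda\le1/2$, we have $u\hat u\le u(2-u)<1$, and so $|\ln u|>|\ln\hat u|$. Thus $S$ is decreasing, and
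\begin{equation}
\label{eq:two}
g(\lambda,u)\le0\quad\text{for all }u\in[0,1),
\end{equation}
with strict inequality if $q>T(\lambda)$.

Expanding \eqref{eq:two} to second order at $u=1$ gives $\varphi''(1)\le0$. As $\varphi''(u)$ has the sign of $(\alpha-1)(1-q)-(\alpha+1)qu^\alpha$, the function $\varphi$ is concave on $[1,\infty)$. Consequently
\[
\Gamma(\mu,d)=\mu\big(\varphi(1+d/\mu)-q\big)\qquad(\mu>0,\ d\ge0)
\]
is jointly concave, subadditive in $d$, and nondecreasing in $\mu$. In particular,
\[
g(\ell,u)=\ell(\varphi(u)-q)+\Gamma\big(1-\ell,\ell(1-u)\big)
\]
is concave in $\ell$ and vanishes at $\ell=0$. Hence $g(\ell,u)\le(\ell/\lambda)\,g(\lambda,u)$ for $\ell\ge\lambda$.

Take any nonproportional sequence with $\sum_t\lambda^tu^t=1$. The set $L=\{t:u^t<1\}$ is nonempty, and $\Lambda=\sum_{t\in L}\lambda^t<1$. Put $d^t=\lambda^t(1-u^t)$. Jensen's inequality and the properties of $\Gamma$ give
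\[
\sum_{t\notin L}\lambda^t(\varphi(u^t)-q)\le\Gamma\Big(1-\Lambda,\sum_{t\in L}d^t\Big)\le\sum_{t\in L}\Gamma(1-\lambda^t,d^t).
\]
Adding the terms with $t\in L$, we obtain
\[
\sum_t\lambda^t\varphi(u^t)-q\le\sum_{t\in L}g(\lambda^t,u^t)\le\sum_{t\in L}\frac{\lambda^t}{\lambda}\,g(\lambda,u^t)\le0.
\]
The last inequality is strict if $q>T(\lambda)$. This proves (a).

(b) Suppose that a pure subgame perfect equilibrium exists. In the last battle, player $i$ secures $x^mp_i(B^m)$ by spending everything. These amounts add up to $x^m$, so they are the equilibrium payoffs from that battle.

Let $\lambda'=\min\{x^{m-1},x^m\}/X^{m-1}$. Since $m\ge3$, there is a history before battle $m-1$ at which only players 1 and 2 are active and the budgets $B$ satisfy $p_1(B)<T(\lambda')$. The spending $w$ at this history must be a Nash equilibrium for the payoffs $x^{m-1}p_i(w)+x^mp_i(B-w)$.

If one of the two players assigns nothing to one of the two battles, the other has no best response. She wins that battle with any positive amount, strictly prefers smaller positive amounts, and suffers a downward jump at zero. Hence $0<w_i<B_i$ for $i=1,2$. With $r=p_1(w)$ and $r'=p_1(B-w)$, the first-order conditions are
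\[
\frac{w_i}{B_i-w_i}=\frac{x^{m-1}\,r(1-r)}{x^m\,r'(1-r')}\qquad(i=1,2).
\]
Both players thus spend the same fraction of their budgets. Therefore $r=r'$, and the spending is proportional. But $p_1(B)<T(\lambda')$, so by the computation in (a) player 1 gains by abandoning the smaller battle. This is a contradiction.
\end{proof}

For example, let $\alpha=2$ and $W=(1,2)$, with three unit prizes. Player 1 earns $3/5$ under $\sigma^*$ and $18/25$ by spending $(0,\frac12,\frac12)$.

Since $T(\ell)\uparrow1-1/\alpha$ as $\ell\downarrow0$, condition \eqref{eq:star} holds for all prize sequences exactly when $\alpha(1-\pi)\le1$. With equal budgets this is the bound $\alpha\le n/(n-1)$ known from single Tullock contests (P\'erez-Castrillo and Verdier, 1992).

When \eqref{eq:star} holds strictly, uniqueness depends on the number of players.

\begin{myth}[Uniqueness and multiplicity: exponents above one]
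\label{thm:large}
Let $\alpha>1$, $m\ge2$, and $W_i>0$ for all $i$, and let \eqref{eq:star} hold strictly.
\begin{itemize}
\item[(a)] If $n=2$, every correlated equilibrium has proportional play, and a subgame perfect equilibrium in behavior strategies exists.
\item[(b)] If $n\ge3$ and $m\ge3$, every vector close enough to $\theta^1W$ is the first-battle spending of some pure Nash equilibrium.
\end{itemize}
\end{myth}

\begin{proof}
(a) Fix a correlated equilibrium, and suppose that player $i$ switches to $\sigma_i^*$. By Theorem~\ref{thm:threshold}(a), her rival $j$ then receives at most $Xp_j(W)$, with equality only if $j$'s spending is almost surely proportional. So each player's equilibrium payoff is at least $Xp_i(W)$, and hence exactly $Xp_i(W)$. The switch cannot pay more than this, so $j$'s equilibrium strategy spends proportionally against $\sigma_i^*$.

Now argue by induction on $t$. If equilibrium play is proportional before battle $t$, the switch does not change the joint distribution of the signals and the history before $t$. So $w_j^t$ is proportional in equilibrium as well, for both $j$.

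For existence, we use backward induction. The hypothesis at $t$ is that the battles from $t$ on have a subgame perfect equilibrium in Borel behavior strategies, depending only on the date and the budgets, in which player 1's payoff $V^t$ has the following form:
\begin{itemize}
\item $V^t(B)=X^tp_1(B)$ if $B_1B_2=0$;
\item $V^t(B)=F^t(\ln(B_1/B_2))$ otherwise, where $F^t$ is nondecreasing and $\alpha X^t$-Lipschitz, with limits $0$ at $-\infty$ and $X^t$ at $+\infty$.
\end{itemize}
Such a $V^t$ is homogeneous of degree zero, continuous away from the origin, nondecreasing in $B_1$, and nonincreasing in $B_2$. The hypothesis holds at $t=m$, where both players spend everything.

Assume it at $t+1$. If $B_1B_2=0$, prescribe proportional spending in battle $t$. A lone active player then wins everything, and inactive players have no choice. Otherwise let $\rho=\ln(B_1/B_2)$. If the players spend the fractions $r,s\in[0,1]$ of their budgets, player 1 receives
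\[
U(r,s;\rho)=x^tp_1(re^\rho,s)+V^{t+1}\big((1-r)e^\rho,1-s\big).
\]
This is nondecreasing and $\alpha X^t$-Lipschitz in $\rho$. For $s\in(0,1)$ it is continuous in $(r,\rho)$. Given $\eta\in(0,\frac12)$, put $s_\eta=\eta+(1-2\eta)s\in(0,1)$. Since $s_\eta\ge(1-2\eta)s$ and $1-s_\eta\ge(1-2\eta)(1-s)$,
\begin{equation}
\label{eq:shift}
U(r,s_\eta;\rho)\le U\big(r,s;\rho-\ln(1-2\eta)\big)\le U(r,s;\rho)+\alpha X^t|\ln(1-2\eta)|.
\end{equation}

Let $P$ be the weakly compact set of distributions on $[0,1]$, and let $P^\circ$ consist of those with finite support in $(0,1)$. Fan's (1953) minimax theorem applies to a function on a product of convex sets that is affine in each variable and continuous in one variable whose domain is compact. Thus
\[
\max_{\mu\in P}\inf_{\nu\in P^\circ}U(\mu,\nu;\rho)=\inf_{\nu\in P^\circ}\max_{\mu\in P}U(\mu,\nu;\rho).
\]
By \eqref{eq:shift}, the infimum on the left is unchanged if it is taken over $P$. Hence the game has a value $F^t(\rho)$, and player 1 has an optimal mixed action. By symmetry, so does player 2.

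The value inherits monotonicity and the Lipschitz bound from $U$. The actions $r=\frac12$ and $s=\frac12$ show that it has the required limits. Player 1's optimal actions are described by $U(\mu,s;\rho)\ge F^t(\rho)$ for all $s\in(0,1)$. They form a correspondence from $\R$ to the compact metric space $P$ with nonempty values and closed graph. Such a correspondence has a Borel selection (Kuratowski and Ryll-Nardzewski, 1965). The same holds for player 2, which completes the induction.

(b) We first construct a punishment for each player $i$. Let $y=W/X$, the spending per unit of prize under $\sigma^*$. Choose two rivals $j,k$ of $i$ and a small $\delta>0$. In battle $t\ge2$, let them spend
\[
x^t\big(y_j+c^ty_j^{1-\alpha}\big)\quad\text{and}\quad x^t\big(y_k-c^ty_k^{1-\alpha}\big),
\]
where $c^t=\delta/x^t$ for $t=2$ and $c^t=-\delta/(x^3+\dots+x^m)$ for $t\ge3$. Any other rivals spend proportionally. For small $\delta$ all amounts are positive, and each rival's total is unchanged. Strict convexity gives
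\[
\big(y_j+c^ty_j^{1-\alpha}\big)^\alpha+\big(y_k-c^ty_k^{1-\alpha}\big)^\alpha>y_j^\alpha+y_k^\alpha\qquad(t\ge2).
\]

Suppose that the rivals spend $\theta^1W_{-i}$ in battle 1 and then punish. No spending sequence of $i$ earns more than it does against $\sigma^*_{-i}$, and the proportional one earns strictly less. By Theorem~\ref{thm:threshold}(a), every sequence therefore earns strictly less than $Xp_i(W)$. By continuity and compactness, her maximal payoff is strictly below $Xp_i(W)$.

Given $\bar w$ near $\theta^1W$, prescribe $\bar w$ in battle 1. If exactly one player $i$ departs from it, her rivals carry out her punishment, each rescaling his amounts to his actual remaining budget. In all other cases the players follow $\sigma^*$ from battle 2 on. Here and below, a prescribed amount is capped at the available budget.

The payoff from compliance and the maximal payoff under punishment are continuous in $\bar w$. So no deviation that starts in battle 1 pays when $\bar w$ is close to $\theta^1W$. After compliance, at least two battles remain, and their smallest prize share is at least $\lambda$. Also $\min_ip_i(W-\bar w)>T(\lambda)$ for $\bar w$ close to $\theta^1W$. Since $T$ is decreasing, Theorem~\ref{thm:threshold}(a) rules out later deviations.
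\end{proof}

For fixed positive budgets and prizes, \eqref{eq:star} is strict for all $\alpha>1$ close enough to one. Thus, when $n,m\ge3$, uniqueness of the Nash outcome is lost as soon as $\alpha$ passes one.

\section{Dynamic Blotto games with general contest success functions and budget shocks}
\label{sec:general}

In this section we allow any regular CSF, and we let budgets change between battles.

\medskip
\noindent\textbf{Changes in the model:} After battle $t<m$, the vector of unspent budgets $b=B^t-w^t$ is replaced by a random vector $B^{t+1}\in\R_+^n$, which is publicly announced. Its conditional distribution, given the signals and everything that has happened, is a Borel function of $t$ and $b$ alone. The players know these distributions.

\medskip
\noindent\textbf{Fair shocks:} The shock after battle $t$ is \emph{fair at $b$} if
\[
\E\big[p(B^{t+1})\mid b\big]=p(b),
\]
and \emph{fair} if this holds at every $b$.

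\medskip
Under (H), multiplying all budgets by a common positive random factor is fair. A fair shock may also favor a single player. With a Tullock CSF, draw player $j$ with probability $p_j(b)$ and raise her budget to $(b_j^\alpha+c)^{1/\alpha}$, where $c>0$. For $\alpha=1$, this describes a donor who gives $c$ to one candidate, chosen with probability proportional to her funds.

\begin{myth}[General existence, uniqueness, and characterization]
\label{thm:general}
Fix $n\ge2$ and a regular CSF $p$.
\begin{itemize}
\item[(a)] The profile $\sigma^*$ is a subgame perfect equilibrium of every contest without shocks if and only if $p$ satisfies (H) and (C). In that case it is also a subgame perfect equilibrium of every contest with fair shocks.
\item[(b)] Let $p$ satisfy (H) and (C). Every correlated equilibrium of every contest without shocks has proportional play if and only if $p$ satisfies (SC) and (RC). In that case all conclusions of Theorem~\ref{thm:unique} hold in every contest with fair shocks.
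\end{itemize}
\end{myth}

\begin{proof}
We begin with sufficiency. The proof of Theorem~\ref{thm:unique} uses the evolution of budgets only through \eqref{eq:fair}, which fair shocks satisfy under every strategy profile. It derives subgame perfection from (H) and (C), and the other conclusions from (H), (SC), and (RC). So it applies without change. It remains to show that each condition is necessary.

\emph{Necessity of (H) and (C).} Fix $i$ and $z\ne0$, and put $f_x(u)=p_i(xu,xz)$ for $x>0$. Consider two battles with prizes $x,x'$ and budgets $(x+x')(y,z)$, where $y>0$ is player $i$'s coordinate. If $\sigma^*$ is an equilibrium, then
\[
xf_x(u)+x'f_{x'}(u')\le xf_x(y)+x'f_{x'}(y)
\]
for all $u,u'\ge0$ with $xu+x'u'=(x+x')y$. Taking $x=x'$ shows that the continuous function $f_x$ is midpoint concave, and hence concave. The case $x=1$ is (C).

Now take $x'=1$. The first-order condition gives $f_x'(y)=f_1'(y)$ wherever both derivatives exist, that is, at all but countably many $y$. Both functions are continuous and concave and vanish at zero, so they coincide. Thus $p_i(xw)=p_i(w)$ whenever $w_{-i}\ne0$. For $w_{-i}=0$ this follows from regularity.

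From now on, assume (H) and (C).

\emph{Necessity of (SC).} If (SC) fails, there are a player $i$, a vector $y$ with $y_{-i}\ne0$, and $0<\varepsilon<y_i$ such that $p_i(\cdot,y_{-i})$ is affine on $[y_i-\varepsilon,y_i+\varepsilon]$. Take two unit prizes and $W=2y$. In battle 1, let $i$ spend $y_i+\xi$, where $\xi=\pm\varepsilon$ is a private fair coin, and let each $j\ne i$ spend $y_j$. In battle 2 everyone spends what is left.

Player $i$ earns $2p_i(y)$, which is optimal by (C). For $j\neq i$, let $h(a)$ be $j$'s expected winning probability when he spends $a$, player $i$ spends $y_i+\xi$, and the others spend according to $y$. The function $h$ is concave. Since $\xi$ and $-\xi$ have the same distribution, spending $a$ in battle 1 gives $j$ at most $h(a)+h(2y_j-a)\le2h(y_j)$. The prescribed strategy attains this bound. We have found a Nash equilibrium whose play is not proportional.

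\emph{Necessity of (RC).} Suppose that $p_i(y_i,\cdot)$ is not convex for some $y_i>0$. Being continuous, it violates midpoint convexity at two strictly positive vectors $z',z''$. Put
\[
\psi(u)=\tfrac12p_i(u,z')+\tfrac12p_i(u,z''),\qquad y_{-i}=(1+\eta)\,\frac{z'+z''}{2},
\]
where $\eta>0$ is so small that
\begin{equation}
\label{eq:gap}
\psi(y_i)<p_i(y).
\end{equation}
The function $\psi$ is continuous, increasing, and concave.

We construct a path from which only $i$ could want to deviate. For $j\ne i$, let $c_j$ be a supergradient of $p_j(\cdot,y_{-j})$ at $y_j$. It is positive by strict monotonicity. Fix $\bar w_i=2y_i$, and consider the auxiliary game in which each $j\ne i$ chooses $\bar w_j\in[0,1/c_j]$ and receives $p_j(\bar w)-c_j\bar w_j$. Its payoffs are continuous, because $\bar w_i>0$, and concave in own action. It therefore has a pure equilibrium (Rosen, 1965, Theorem 1), which we denote by $\bar w_{-i}$. Amounts above $1/c_j$ give a negative payoff, while zero gives zero. So for all $a\ge0$ and $j\ne i$,
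\begin{equation}
\label{eq:prices}
\begin{aligned}
p_j(a,\bar w_{-j})&\le p_j(\bar w)+c_j(a-\bar w_j),\\
p_j(a,y_{-j})&\le p_j(y)+c_j(a-y_j).
\end{aligned}
\end{equation}

Take $m=M+1$ unit prizes and $W=\bar w+My$. Let $\zeta^2,\dots,\zeta^m$ be independent and uniform on $\{z',z''\}$. This sequence is the signal of every player except $i$, who receives none. Prescribe $\bar w$ in battle 1 and $y$ in every later battle, with one exception: if $w_i^1\ne\bar w_i$, the rivals of $i$ spend $\zeta^t$ in each battle $t\ge2$. The resulting play is not proportional, because the prizes are equal and $\bar w_i\ne y_i$.

A deviation by $j\ne i$ changes nobody else's spending. Adding \eqref{eq:prices} over the battles and using $j$'s budget constraint shows that it does not pay. If $i$ spends $\bar w_i$ in battle 1, then by (C) her best continuation is $y_i$ in every battle, and she earns at least $Mp_i(y)$.

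Suppose that she spends another amount in battle 1. Let $\varepsilon_M$ be the probability that $\sum_t\zeta_j^t>My_j$ for some $j\ne i$. Outside this event the rivals can afford the whole punishment. By the law of large numbers, $\varepsilon_M\to0$. Her spending $w_i^t$ depends only on the history before battle $t$, so it is independent of $\zeta^t$. Her payoff is therefore at most
\[
1+\sum_{t=2}^m\E\,\psi(w_i^t)+M\varepsilon_M\le1+M\psi\Big(y_i+\frac{\bar w_i}{M}\Big)+M\varepsilon_M.
\]
By \eqref{eq:gap}, this is below $Mp_i(y)$ for large $M$. The profile is then a correlated equilibrium.
\end{proof}

The conditions of part (b) hold for the biased functions $a_iw_i^\alpha/\sum_ja_jw_j^\alpha$ with all $a_j>0$ and $0<\alpha\le1$. They are preserved by averaging. Hence they also cover battles in which the biases and the exponent are drawn afresh, after spending, from a fixed finite distribution. The resulting CSFs are in general not of ratio form.

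Our last result is a converse for shocks. It applies to the last shock that is not known to be fair. Its limit condition says that the shock has a vanishing effect on the winning probability of a very rich player.

\begin{myth}[Characterization: budget shocks]
\label{thm:shocks}
Let $p$ satisfy (H) and (C). Fix $t<m$, and suppose that the shocks after all later battles are fair. Write $q(b)=\E[p(B^{t+1})\mid b]$.
\begin{itemize}
\item[(a)] Suppose that $q_i(u,z)-p_i(u,z)\to0$ as $u\to\infty$, for all $i$ and $z$. Then $\sigma^*$ is a Nash equilibrium from battle $t$ on for every budget vector $B^t$ if and only if the shock after battle $t$ is fair at every $b\ne0$.
\item[(b)] Let $p$ be a Tullock function with $\alpha\le1$, and let $B_i^{t+1}=\max\{b_i+Z_i,0\}$, where the distribution of the random vector $Z$ does not depend on $b$. Unless $Z=0$ almost surely, there is a strictly positive $B^t$ from which $\sigma^*$ is not a Nash equilibrium.
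\end{itemize}
\end{myth}

\begin{proof}
(a) By \eqref{eq:identity} and \eqref{eq:upper}, player $i$'s best payoff against $\sigma^*_{-i}$ from battle $t+1$ on is $X^{t+1}p_i(B^{t+1})$, and $\sigma_i^*$ attains it.

Suppose that the shock is fair at every $b\ne0$. If $B_{-i}^t\ne0$, no deviation of $i$ leads to $b=0$, so \eqref{eq:upper} shows that none pays. If $B_{-i}^t=0$, she either has no choice or already wins every remaining prize.

Conversely, suppose that $\sigma^*$ is an equilibrium for every $B^t$. Fix $i$ and $z$, and put
\[
f(u)=p_i(u,z),\qquad Q(u)=q_i(u,z),\qquad\kappa=x^t/X^{t+1}.
\]
At $B^t=(1+\kappa)(u,z)$ with $u>0$, the profile $\sigma^*$ spends $\kappa(u,z)$ and leaves $(u,z)$. Player $i$ can instead leave any $u'\in[0,(1+\kappa)u]$. By (H), this is unprofitable exactly when
\begin{equation}
\label{eq:envelope}
Q(u')-Q(u)\le\kappa\Big[f(u)-f\Big(u-\frac{u'-u}{\kappa}\Big)\Big].
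\end{equation}
The concave function $f$ is locally Lipschitz on $(0,\infty)$. Applying \eqref{eq:envelope} also with $u$ and $u'$ exchanged shows that $Q$ is locally Lipschitz there too. Where both functions are differentiable, letting $u'\to u$ from each side gives $Q'(u)=f'(u)$. So $Q-f$ is constant on $(0,\infty)$, and the constant is zero by the limit condition.

Thus $q_i(b)=p_i(b)$ whenever $b_i>0$. For $b\ne0$ these coordinates already add up to one, so the remaining coordinates of both vectors vanish.

(b) The limit condition holds, since both terms tend to one by dominated convergence. Suppose that $\sigma^*$ is an equilibrium for all strictly positive $B^t$. The argument in (a) gives $q(b)=p(b)$ for all strictly positive $b$. Fix $i$ and $b_i=\varepsilon>0$, and let the other coordinates tend to zero. Then $p_i(b)\to1$, so $p_i(B^{t+1})\to1$ in probability. On the event $\{Z_i\le-\varepsilon\}$ we have $p_i(B^{t+1})\le1/n$. On the event $\{Z_j>0\}$ with $j\ne i$, the limit of $p_i(B^{t+1})$ is below one. Both events are therefore null. Since $i$ and $\varepsilon$ were arbitrary, $Z=0$ almost surely.
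\end{proof}

For example, let $\alpha=1$ and $W=(3,3)$, with three unit prizes, and suppose that both players know they will receive $2$ after the second battle. Under $\sigma^*$ each spends $(1,1,3)$ and earns $3/2$. A player who spends $(\frac32,\frac32,2)$ instead earns $8/5$. Theorem~\ref{thm:shocks} does not concern shocks that come as a complete surprise, since these simply restart the contest with new budgets.

\section{Discussion and concluding remarks}

We have shown that in dynamic Tullock contests with $\alpha\le1$, equilibrium spending is proportional whenever at least two players are active, for any number of players. Among regular CSFs, homogeneity and concavity in own spending are exactly what makes the proportional rule an equilibrium of every contest. Strict concavity and convexity in the rivals' spending are exactly what must be added to exclude all other correlated equilibrium outcomes.

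Two questions remain open. For $\alpha>1$ and $n\ge3$, we have not determined the subgame perfect outcomes in behavior strategies; the equilibria of Theorem~\ref{thm:large}(b) are not subgame perfect. Also, our proof that (RC) is necessary uses correlated threats, so a weaker condition may suffice for uniqueness among subgame perfect equilibria alone.

ACI suggest that candidates who maximize their expected number of delegates will treat the states in a sequence of primaries proportionally. When $\alpha\le1$, our results strengthen this prediction: neither threats nor private coordination among candidates can upset it. It can fail if campaigning has increasing returns, because a weak candidate may then prefer to skip the smallest state. It can also fail if candidates expect donations later in the race, because they may then spend early.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

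\item Anbarci, N., K. Cingiz, and M. S. Ismail (2022). Proportional resource allocation in dynamic $n$-player Blotto games. arXiv:2010.05087, version of July 2022.

\item Anbarci, N., K. Cingiz, and M. S. Ismail (2023). Proportional resource allocation in dynamic $n$-player Blotto games. \emph{Mathematical Social Sciences} 125, 94--100.

\item Arad, A. and A. Rubinstein (2012). Multi-dimensional iterative reasoning in action: The case of the Colonel Blotto game. \emph{Journal of Economic Behavior \& Organization} 84, 571--585.

\item Aumann, R. J. (1974). Subjectivity and correlation in randomized strategies. \emph{Journal of Mathematical Economics} 1, 67--96.

\item Borel, E. (1921). La th\'eorie du jeu et les \'equations int\'egrales \`a noyau sym\'etrique. \emph{Comptes rendus de l'Acad\'emie des Sciences} 173, 1304--1308.

\item Brams, S. J. and M. D. Davis (1974). The 3/2's rule in presidential campaigning. \emph{American Political Science Review} 68, 113--134.

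\item Duffy, J. and A. Matros (2015). Stochastic asymmetric Blotto games: Some new results. \emph{Economics Letters} 134, 4--8.

\item Even-Dar, E., Y. Mansour, and U. Nadav (2009). On the convergence of regret minimization dynamics in concave games. \emph{Proceedings of the 41st ACM Symposium on Theory of Computing}, 523--532.

\item Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.

\item Friedman, L. (1958). Game-theory models in the allocation of advertising expenditures. \emph{Operations Research} 6, 699--709.

\item Goodman, J. C. (1980). Note on existence and uniqueness of equilibrium points for concave $N$-person games. \emph{Econometrica} 48, 251.

\item Hart, S. and A. Mas-Colell (2015). Markets, correlation, and regret-matching. \emph{Games and Economic Behavior} 93, 42--58.

\item Klumpp, T., K. A. Konrad, and A. Solomon (2019). The dynamics of majoritarian Blotto games. \emph{Games and Economic Behavior} 117, 402--419.

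\item Kuratowski, K. and C. Ryll-Nardzewski (1965). A general theorem on selectors. \emph{Bulletin de l'Acad\'emie Polonaise des Sciences} 13, 397--403.

\item Li, X. and J. Zheng (2021). Even-split strategy in sequential Colonel Blotto games. Working paper.

\item Nowik, I. and T. Nowik (2016). Blotto games with costly winnings. arXiv:1510.05841.

\item P\'erez-Castrillo, J. D. and T. Verdier (1992). A general analysis of rent-seeking games. \emph{Public Choice} 73, 335--350.

\item Robson, A. R. W. (2005). Multi-item contests. Working Paper 446, Australian National University.

\item Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave $N$-person games. \emph{Econometrica} 33, 520--534.

\item Sandomirskiy, F. and B. Wincelberg (2026). Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470.

\item Skaperdas, S. (1996). Contest success functions. \emph{Economic Theory} 7, 283--290.

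\item Xu, J. and J. Zhou (2018). Discriminatory power and pure strategy Nash equilibrium in the lottery Blotto game. \emph{Operations Research Letters} 46, 424--429.

\end{list}

\end{document}
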